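# The Best Prior for Bayesian Statistical Model Checking: An Asymptotic Worst-Case Loss of 9/2 at Threshold 1/α

Claude

*Autonomous unpublished manuscript*

**Keywords:** Statistical Model Checking, Bayes Factor, Sequential Hypothesis Testing, Kiefer–Weiss Problem, Lower Bounds

**Abstract**

Jha et al. proposed deciding whether a stochastic model satisfies a property with probability at least $\theta$ by simulating it until a Bayes factor leaves the interval $[1/T,T]$. We determine how far the choice of prior can reduce the worst-case cost of this algorithm. Fix $\theta$, require error probability at most $\alpha$ whenever the true probability is at least $\delta$ away from $\theta$, and let $\alpha,\delta\to0$. For every prior and every $T\le1/\alpha$ meeting this requirement, the worst-case expected number of simulations is at least $9/2-o(1)$ times that of the best fixed-size test. A prior on three points attains the constant $9/2$, and so improves on the worst case of Wald's test by an unbounded factor. For $T=\alpha^{-\tau}$ with fixed $\tau>4$, the best asymptotic ratio lies between $1+1/\tau$ and $1+1/(\tau-4)$. We also prove a non-asymptotic result for $\theta=1/2$: at matched errors, no symmetric prior has a smaller expected cost than Wald's test anywhere in the indifference region.

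# 1 Introduction

Statistical Model Checking verifies a stochastic model $\mathcal M$ by simulation. Each simulated trace satisfies a given bounded temporal formula $\phi$ with an unknown probability $p$. Deciding $\mathcal M\models P_{\ge\theta}(\phi)$ therefore amounts to testing $H_0:p\ge\theta$ against $H_1:p<\theta$ from Bernoulli samples. Since simulation is expensive, algorithms are compared by the number of traces they draw.

Younes and Simmons [17] use Wald's Sequential Probability Ratio Test (SPRT). When $p$ is close to $\theta$, the SPRT can be much slower than a test with a fixed sample size [1]. Jha, Clarke, Langmead, Legay, Platzer and Zuliani [8] point to this defect and propose a Bayesian algorithm, which stops when the Bayes factor exceeds a threshold $T$ or falls below $1/T$. Their experiments compare $T=10^4$ with SPRT error bounds $\alpha=10^{-4}$. They report that the Bayesian algorithm suffers less as $p$ approaches $\theta$, and that a well-chosen prior saves further traces.

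We ask whether *some* prior removes the defect. At the calibration $T=1/\alpha$ the asymptotic answer is no, and we find the exact loss of the best prior.

Our contributions are the following. The first three concern worst-case cost under a common error guarantee, as the error bound $\alpha$ and the half-width $\delta$ of the indifference region tend to zero.

- A lower bound of $9/2$ times the fixed sample size, for all priors and all thresholds $T\le1/\alpha$.
- An explicit three-point prior that attains this bound with $T=1/\alpha$.
- A proof that thresholds $T=\alpha^{-\tau}$ reduce the best ratio to $1+1/\tau+O(1/\tau^2)$ for large $\tau$.
- A non-asymptotic proof that, at $\theta=1/2$ and matched errors, symmetric priors never improve on the SPRT inside the indifference region.

# 2 Background and Related Work

A test observes independent Bernoulli($p$) outcomes, stops after $N$ of them, and accepts or rejects $H_0$. We write $\Pr_p$ and $\mathbb E_p$ for probability and expectation. The number $\theta\in(0,1)$ is fixed throughout.

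## 2.1 Measuring Correctness and Cost

**Definition 1** *A test is $(\alpha,\delta)$-correct if $\Pr_p(\text{reject})\le\alpha$ for all $p\ge\theta+\delta$, and $\Pr_p(\text{accept})\le\alpha$ for all $p\le\theta-\delta$. Its worst-case cost is $\sup_p\mathbb E_pN$.*

A test need not take $\delta$ as an input. The definition only constrains its power curve. All limits are taken as $\alpha,\delta\to0$, with no relation assumed between the two. Put

$$L=\log(1/\alpha),\qquad M=\frac{\theta(1-\theta)L}{\delta^2},\qquad n^*=2M .$$

By Chernoff's bound, it suffices for correctness to draw $(1+o(1))n^*$ traces and compare the observed frequency with $\theta$. It is classical that no correct test has a smaller worst-case cost to first order [6]. This also follows from the Claim in Appendix A with $\mu=0$.

## 2.2 Existing Results on Sample Size and Priors

Minimizing the worst-case cost over all tests is the Kiefer–Weiss problem [9]. Lorden's 2-SPRT [12] solves it asymptotically [7], and Novikov et al. [13] compute numerical solutions for Bernoulli data. Lai [10] obtains nearly optimal tests from time-dependent boundaries. The SPRT has worst-case cost asymptotic to $n^*L/8$ (cf. [1]).

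Tests with a constant Bayes factor threshold go back to Wald's weight functions [16]. Zuliani et al. [18] bound their errors by $1/T$ on average over the prior. Lerche [11] shows that such a test is Bayes optimal for Brownian motion with a normal prior, when the sampling cost is proportional to the squared drift. Brown and Cohen [2] prove inadmissibility, in certain nonatomic exponential families, when the boundary between the hypotheses lies in the support of the weight function. The closest structural result is due to Ekström and Vaicenavicius [3] and Ekström and Wang [4]: for every prior, the level curves of the posterior odds never approach each other.

Priors have also been optimized for other criteria. Fellouris and Tartakovsky [5] treat a simple null against finitely many alternatives, with cost measured under those hypotheses. Orabona [14] studies the expected rejection time of betting tests. To our knowledge, the best worst-case cost of a Bayes factor test has not been determined before.

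# 3 The Best Prior for Bayesian Statistical Model Checking

We first define the tests and a convenient system of coordinates. The main theorem follows in Sec. 3.2.

## 3.1 Bayes Factor Tests

A *prior* is a pair of nonzero finite measures, $\Pi^+$ on $[\theta,1]$ and $\Pi^-$ on $[0,\theta]$. It may depend on $\theta,\alpha,\delta$. A *count* $Z=(n,k)$ records $k$ satisfying traces out of $n$. Define

$$\Lambda_p(Z)=\Big(\frac p\theta\Big)^{k}\Big(\frac{1-p}{1-\theta}\Big)^{n-k},\qquad W^\pm(Z)=\int\Lambda_p(Z)\,d\Pi^\pm(p),\qquad \mathcal B=\frac{W^+}{W^-}.$$

**Definition 2** *Given $T>1$, a count is accepting if $W^+>TW^-$, rejecting if $W^->TW^+$, and undecided otherwise. The Bayes factor test draws traces until its count is accepting or rejecting, and answers accordingly.*

This is Algorithm 1 of [8]. The total masses of $\Pi^\pm$ are unrestricted, so the definition covers both posterior odds and the normalized Bayes factor. Allowing $\Pi^-$ to charge $\theta$ only strengthens the lower bounds.

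The *position* of the count $(n,k)$ is

$$(t,x)=\Big(\frac nM,\ \frac{k-\theta n}{\delta M}\Big).$$

We write $p=\theta+\delta\mu$. Under $\Pr_p$ the position stays close to the ray $x=\mu t$, and the fixed-size test stops at $t=2$. Taylor expansion gives, uniformly for bounded $\mu$,

$$L^{-1}\log\Lambda_p(Z)=(\mu+O(\delta))\,x-(\mu^2/2+O(\delta))\,t. \tag{1}$$

We denote the limit by $\lambda_\mu(t,x)=\mu x-\mu^2t/2$.

## 3.2 The Constant 9/2

Let $\Pi^*$ be the probability distribution with

$$\Pi^*\{\theta-\delta\}=\frac12,\qquad \Pi^*\{\theta\}=\frac{\alpha^2}2,\qquad \Pi^*\{\theta+\delta\}=\frac{1-\alpha^2}2,$$

where the point $\theta$ belongs to $H_0$.

**Theorem 1 (Best prior)** *Let $\alpha,\delta\to0$.*

*(a) For any sequence of $(\alpha,\delta)$-correct Bayes factor tests with $\limsup(\log T)/L\le1$, and any $\varepsilon>0$,*

$$\sup_{|p-\theta|\le\delta}\Pr\nolimits_p\big(N>(9/2-\varepsilon)n^*\big)\to1 .$$

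*(b) The test with prior $\Pi^*$ and $T=1/\alpha$ is $(\alpha,\delta)$-correct and has worst-case cost $(9/2+o(1))n^*$. A prior with a density can achieve the same.*

*Hence the infimum of the worst-case cost over all correct Bayes factor tests with $T\le1/\alpha$ is $(9/2+o(1))n^*$.* (Proofs are in Appendices B and C.)

The constant has a geometric explanation. Give the middle point mass of order $\alpha^w$, with $w>1$. Then $L^{-1}\log\mathcal B$ tends to $\max\{2x,\ x+t/2-w\}$. The undecided region starts as Wald's strip $|x|\le1/2$ and then bends downward, so that every ray from the origin leaves it.

The lower boundary has its corner at time $s=2w-1$. The slowest ray passes just above this corner and meets the upper boundary at time $s(s+3)/(s-1)$. This time is smallest at $s=3$, that is $w=2$, where it equals $9$. The middle point plays the role of the intermediate hypothesis in Lorden's 2-SPRT [12].

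The main work is to show that no other prior does better. We find four counts at which any fast, correct test has a prescribed behavior. We then show that no pair of mixtures can produce that behavior.

## 3.3 Larger Thresholds

One can also demand a Bayes factor much larger than $1/\alpha$. With a suitable prior this makes the test faster.

**Theorem 2** *Fix $\tau\ge1$. Let $\mathrm{Cost}_\tau$ be the infimum of the worst-case cost over all $(\alpha,\delta)$-correct Bayes factor tests with $T=\alpha^{-\tau}$. As $\alpha,\delta\to0$,*

$$\liminf\frac{\mathrm{Cost}_\tau}{n^*}\ge1+\frac1\tau,\qquad\text{and, if }\tau>4,\qquad\limsup\frac{\mathrm{Cost}_\tau}{n^*}\le1+\frac1{\tau-4}.$$

(Proofs are in Appendices B and C.)

By Theorems 1 and 2, a Bayes factor test can match the fixed-size test to first order only if $T$ grows faster than every power of $1/\alpha$.

# 4 Comparison with Wald's Test

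Table 1 collects the asymptotic results.

| Test | Worst-case cost divided by $n^*$ |
|---|---|
| Fixed sample size | $1$ |
| Wald's SPRT | $\log(1/\alpha)/8$ |
| Best prior, $T\le1/\alpha$ | $9/2$ |
| Best prior, $T=\alpha^{-\tau}$, $\tau>4$ | between $1+1/\tau$ and $1+1/(\tau-4)$ |

Table 1: First-order costs of correct tests as $\alpha,\delta\to0$.

The second entry exceeds the third only when $\alpha<e^{-36}$. Theorem 1 should therefore not be read as a numerical prediction at $\alpha=10^{-4}$.

The next result holds at every error level. Let $\theta=1/2$, and call a prior *symmetric* if $\Pi^-$ is the image of $\Pi^+$ under $p\mapsto1-p$. The uniform and Beta$(1/2,1/2)$ priors used in [8] are symmetric. Wald's test with integer barrier $d\ge1$ stops when the numbers of successes and failures differ by $d$.

**Theorem 3 (Symmetric priors)** *Let $\theta=1/2$, $0<\delta<1/2$ and $T>1$, and let the prior be symmetric. Suppose that the error probabilities of the Bayes factor test at $p=1/2\pm\delta$ are at most those of Wald's test with barrier $d$. Then, for every $p\in[1/2-\delta,1/2+\delta]$, its expected number of traces is at least that of Wald's test.* (The proof is in Appendix D.)

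In this setting, any saving over Wald's test inside the indifference region comes with larger errors at its endpoints.

# 5 Conclusions and Future Work

With $T\le1/\alpha$ and $\alpha,\delta\to0$, the best prior brings the worst-case cost of Bayesian Statistical Model Checking to $9/2$ times the fixed sample size. The remaining loss comes from using a constant threshold as the only stopping rule. Our lower bounds do not apply to truncated tests or time-dependent thresholds, and they do not limit savings when $p$ is far from $\theta$.

We have not determined the exact constant for $\tau\ne1$, for fixed $\delta$, or for unequal error bounds.

# Appendices

## A Four Counts

In Appendices A and B we consider a sequence of correct Bayes factor tests with $\alpha,\delta\to0$. Inequalities are asserted for all sufficiently late members of the sequence.

**Lemma 1** *Suppose that, for fixed $t^*$ and $c>0$, we have $\Pr_p(N\le t^*M)\ge2c$ whenever $|p-\theta|\le\delta$. Then, along a subsequence, there are*

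- *undecided counts $Q,R$, with the same number of traces, whose positions tend to $(\frac12,\frac12)$ and $(\frac12,-\frac12)$;*
- *an accepting count $P_1$ whose position tends to $(t_1,\nu t_1)$;*
- *a rejecting count $P_2$ whose position tends to $(t_2,\nu t_2)$,*

*where $|\nu|<1$ and*

$$\frac2{(1+\nu)^2}\le t_1\le t^*,\qquad\frac2{(1-\nu)^2}\le t_2\le t^*. \tag{2}$$

**Proof.** Let $p=\theta+\delta(\mu+o(1))$ with $|\mu|\le1$. By Kolmogorov's inequality, with $\Pr_p$-probability $1-O(L^{-1/2})$ the position stays within $L^{-1/4}$ of its mean up to any fixed time $t$. The following is a standard change of measure.

*Claim. If $(1+\mu)^2t<2$, then $\Pr_p(\text{accept},\,N\le tM)\to0$. If $(1-\mu)^2t<2$, then $\Pr_p(\text{reject},\,N\le tM)\to0$.*

Consider the runs that accept within $tM$ traces, at a position within $L^{-1/4}$ of the mean. By (1), their likelihood ratio of $p$ to $\theta-\delta$ is at most $\exp(L[(1+\mu)^2t/2+o(1)])$. Their total probability under $\theta-\delta$ is at most $e^{-L}$. This proves the first assertion, and the second is symmetric.

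Fix $s<1/2$. The Claim with $\mu=\pm1$ gives undecided counts with $n=\lfloor sM\rfloor$ whose positions tend to $(s,\pm s)$. Letting $s\uparrow1/2$ sufficiently slowly gives $Q$ and $R$.

Next, the difference

$$\Pr\nolimits_p(\text{accept},\,N\le t^*M)-\Pr\nolimits_p(\text{reject},\,N\le t^*M)$$

is a polynomial in $p$. It is at least $2c-2\alpha>0$ at $\theta+\delta$, and similarly negative at $\theta-\delta$. Choose a root $p$ in between. At this root both probabilities are at least $c$.

Pass to a subsequence on which $(p-\theta)/\delta\to\nu$. Both verdicts then occur within $o(1)$ of the ray $x=\nu t$, each with probability at least $c-o(1)$. By the Claim we can choose an accepting count on such a run with $(1+\nu)^2t\ge2-o(1)$, and a rejecting count with $(1-\nu)^2t\ge2-o(1)$. Since $t\le t^*$, this forces $|\nu|<1$. A further subsequence makes the positions converge. ∎

## B Lower Bounds for General Priors

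Take the counts of Lemma 1, and assume $(\log T)/L\to\tau\in[0,\infty)$. Since $t_1,t_2>1/2$, the differences $U=P_1-Q$ and $V=P_2-R$ are themselves counts. Their limiting slopes $x/t$ are

$$m=\nu-\frac{1-\nu}{2t_1-1},\qquad m'=\nu+\frac{1+\nu}{2t_2-1},\qquad\text{so that } m<\nu<m'.$$

Put

$$D=t_2-t_1,\qquad\gamma=\max_{\mu\le0}\lambda_\mu(1,\nu)=\tfrac12\min(\nu,0)^2 .$$

We write $\lambda_\mu(Z)$ for the value of $\lambda_\mu$ at the limiting position of $Z$, and drop the subscript from $\Lambda_p$. Three exact facts will control the parameters $p$ to which (1) does not apply:

- $\Lambda(Z+Z')=\Lambda(Z)\Lambda(Z')$.
- As a function of $p$, $\Lambda(n,k)$ increases up to $k/n$ and then decreases. It equals $1$ at $\theta$.
- $\Lambda(Q)/\Lambda(R)$ increases with $p$.

Exchanging successes and failures replaces $\theta$ by $1-\theta$, and $(\nu,D,m,m')$ by $(-\nu,-D,-m',-m)$. We call this *reflection*.

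### B.1 Eliminating the Prior

The next lemma is an instance of weak linear programming duality.

**Lemma 2** *There are no positive numbers $c_1,c_2,c_Q,c_R$ satisfying both*

$$c_1\Lambda(P_1)+Tc_R\Lambda(R)\le Tc_2\Lambda(P_2)+c_Q\Lambda(Q)\quad\text{for all }p\in[\theta,1), \tag{3}$$

$$c_2\Lambda(P_2)+Tc_Q\Lambda(Q)\le Tc_1\Lambda(P_1)+c_R\Lambda(R)\quad\text{for all }p\in(0,\theta]. \tag{4}$$

**Proof.** All terms vanish at $p=0$ and $p=1$. Integrate (3) against $\Pi^+$ and (4) against $\Pi^-$, and add. This gives

$$\begin{aligned}&c_1(W^+-TW^-)(P_1)+c_2(W^--TW^+)(P_2)\\&\qquad+c_Q(TW^--W^+)(Q)+c_R(TW^+-W^-)(R)\le0 .\end{aligned}$$

The first two terms are positive and the last two are nonnegative, a contradiction. ∎

We apply Lemma 2 in two ranges of $m$.

**Lemma 3** *If $m<-\tau$, then $\nu<0$ and $D\nu^2\ge4|m|$. In particular $D>0$.*

**Proof.** Suppose not. Then $\chi=\gamma\max(D,0)<2|m|$. Choose $z,z'$ with

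$$\max(2\tau,\chi)<z<z'<2|m|.$$

Put $Y=e^{zL}$, $c_1=c_Q=Y/T$ and $c_2=c_R=1$. With $\rho=\Lambda(U)$ and $\rho'=\Lambda(V)$, conditions (3) and (4) become

$$T^2\Lambda(R)(1-\rho')\le Y\Lambda(Q)(1-\rho)\qquad(p\ge\theta), \tag{5}$$

$$\Lambda(R)(\rho'-1)\le Y\Lambda(Q)(\rho-1)\qquad(p\le\theta). \tag{6}$$

Let $K$ be the number of traces in $V$ divided by the number in $U$. It has a finite positive limit. Hence there is a constant $C$ with

$$(1-r)/C\le1-r^K\le C(1-r)\qquad(0\le r\le1).$$

Since $V$ has a higher success frequency than $U$, we have $\rho'\ge\rho^K$ for $p\ge\theta$, and $\rho'\le\rho^K$ for $p\le\theta$.

Let $p\ge\theta$. Since $m<0$, we have $\rho\le1$, and so $1-\rho'\le C(1-\rho)$. Also $\Lambda(R)\le\Lambda(Q)$ and $CT^2\le Y$. This proves (5).

Now let $p\le\theta$. Inequality (6) is immediate if $\rho'\le1\le\rho$. Two cases remain.

1. *Case $\rho<1$.* Since $\lambda_{-z'}(U)>0$, unimodality gives $\rho\ge1$ for $-z'\le\mu\le0$. Thus $\mu<-z'$, and $\Lambda(R)/\Lambda(Q)\ge e^{L(z'-o(1))}\ge CY$. Together with $1-\rho'\ge(1-\rho)/C$, this gives (6).

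2. *Case $\rho'>1$.* Then $\rho>1$ as well. Every fixed $b<2\min(\nu,0)$ has $\lambda_b(V)<0$, so unimodality forces $\mu\ge2\min(\nu,0)-o(1)$. On this range $-o(1)\le\lambda_\mu(1,\nu)\le\gamma$. By (1), $\Lambda(P_2)/\Lambda(P_1)\le e^{L(\chi+o(1))}\le Y/C$. Therefore
$$\Lambda(P_2)(1-1/\rho')\le C\Lambda(P_2)(1-1/\rho)\le Y\Lambda(P_1)(1-1/\rho),$$
which is (6).

Both conditions hold, contradicting Lemma 2. ∎

**Lemma 4** *Suppose $D\ge0$ and $-\tau\le m<\tau$. Put $a=m+\tau$ and*

$$\Gamma=\gamma+\max\{0,\ a(a-2\nu)/2\}.$$

*Then $D\Gamma\ge2\tau$.*

**Proof.** The hypotheses imply $\tau>0$ and $a\ge0$. Suppose $D\Gamma<2\tau$. Put $b=m-\tau<0$ and

$$h=\lambda_a(U)=\lambda_b(U)=\tfrac12(t_1-\tfrac12)(m^2-\tau^2)\le0 .$$

We will choose a small $\varepsilon>0$, then a much smaller $\zeta>0$, and then a large $J$. Let $a'=a+\varepsilon$ and $c_j=e^{Lu_j}$, where

$$u_1=0,\qquad u_2=\tau-\gamma D-\zeta,\qquad u_Q=h-\zeta,\qquad u_R=m+h .$$

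The table compares each left-hand term of (3) and (4) with one right-hand term of the same inequality. Its last column bounds $L^{-1}\log(\text{right}/\text{left})$ from below, up to a uniform $o(1)$.

| Row | Left term | Range of $\mu$ | Right term | Margin |
|---|---|---|---|---|
| 1 | $c_1\Lambda(P_1)$ | $0\le\mu\le a'$ | $Tc_2\Lambda(P_2)$ | $2\tau-\gamma D+D\lambda_\mu(1,\nu)-\zeta$ |
| 2 | $c_1\Lambda(P_1)$ | $\mu\ge a'$ | $c_Q\Lambda(Q)$ | $h-\lambda_{a'}(U)-\zeta$ |
| 3 | $Tc_R\Lambda(R)$ | $0\le\mu\le a'$ | $Tc_2\Lambda(P_2)$ | $\tau-m-h-\gamma D+\lambda_\mu(V)-\zeta$ |
| 4 | $Tc_R\Lambda(R)$ | $\mu\ge a'$ | $c_Q\Lambda(Q)$ | $\varepsilon-\zeta$ |
| 5 | $Tc_Q\Lambda(Q)$ | $b\le\mu\le0$ | $Tc_1\Lambda(P_1)$ | $\lambda_\mu(U)-h+\zeta$ |
| 6 | $Tc_Q\Lambda(Q)$ | $\mu\le b$ | $c_R\Lambda(R)$ | $\zeta$ |
| 7 | $c_2\Lambda(P_2)$ | $-J\le\mu\le0$ | $Tc_1\Lambda(P_1)$ | $D(\gamma-\lambda_\mu(1,\nu))+\zeta$ |
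| 8 | $c_2\Lambda(P_2)$ | $\mu\le-J$ | $c_R\Lambda(R)$ | $u_R-u_2-\lambda_{-J}(V)$ |

The odd rows follow directly from (1). In the even rows the exact ratio is monotone on the stated range, because $a'>m$ and $-J<m'$. It is smallest at the stated endpoint, where (1) applies.

It remains to check that all margins are positive.

- *Rows 2, 4, 6 and 7.* These are positive once $\zeta$ is small relative to $\varepsilon$, since $\lambda_{a'}(U)<h$ and $\lambda_\mu(1,\nu)\le\gamma$ for $\mu\le0$.
- *Row 5.* By concavity, $\lambda_\mu(U)\ge h$ on $[b,a]$, which contains $[b,0]$.
- *Row 8.* The margin tends to infinity with $J$.
- *Rows 1 and 3.* These margins are continuous and concave in $\mu$. It suffices to check them at $\mu=0$ and $\mu=a$ with $\zeta=0$, and then take $\varepsilon$ and $\zeta$ small.

In row 1 both endpoint values are at least $2\tau-D\Gamma>0$. Since $V=(Q-R)+U+(P_2-P_1)$, we have

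$$\lambda_a(V)=a+h+D\lambda_a(1,\nu),$$

so row 3 agrees with row 1 at $\mu=a$.

At $\mu=0$, row 3 is at least $|b|-\gamma D$. This is positive if $\nu\ge0$, because then $\gamma=0$. If $\nu<0$, then $2\Gamma=(a+|\nu|)^2$, $|\nu|<|b|$ and $a+|b|=2\tau$. Hence

$$\gamma D<\frac{2\tau\nu^2}{(a+|\nu|)^2}\le\frac{2\tau|\nu|}{a+|\nu|}\le\frac{2\tau|b|}{a+|b|}=|b| .$$

All margins are thus bounded away from zero. As $L\to\infty$, each left-hand term is eventually at most half of a right-hand term. So (3) and (4) hold, contradicting Lemma 2. ∎

### B.2 Proof of Theorem 1(a) and the Lower Bound in Theorem 2

We show that $\max(t_1,t_2)\ge9$ if $\tau\le1$, and $\max(t_1,t_2)\ge2+2/\tau$ if $\tau\ge1$. For any smaller $t^*$, the hypothesis of Lemma 1 then fails along every subsequence. This means

$$\sup_{|p-\theta|\le\delta}\Pr\nolimits_p(N>t^*M)\to1,$$

and both results follow because $n^*=2M$.

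By reflection we may assume $D\ge0$. If $m'>\tau$, the reflected Lemma 3 would give $D<0$. Hence $m<m'\le\tau$.

*Case $m<-\tau$.* Lemma 3 gives $\nu<0$ and $D\ge4/|\nu|$. By (2) and Cauchy–Schwarz,

$$t_2\ge\frac2{1-|\nu|}+\frac4{|\nu|}\ge(2+\sqrt2)^2>9 .$$

This suffices for both bounds.

*Case $m\ge-\tau$.* Lemma 4 gives $D\Gamma\ge2\tau>0$. Put $g=\nu-m>0$ and $\nu_+=\max(\nu,0)$, so that $a-\nu=\tau-g$. If $\nu\ge0$, then $\Gamma>0$ forces $a>2\nu$. For either sign of $\nu$ we obtain

$$\tau-g>\nu_+,\qquad2\Gamma=(\tau-g)^2-\nu_+^2 . \tag{7}$$

In particular $2\Gamma\le\tau^2$, so $D\ge4/\tau$. By (2) and convexity, $t_1+t_2\ge4$. Therefore $t_2\ge2+2/\tau$.

Suppose finally that $\tau\le1$. The function $s\mapsto((s-g)^2-\nu_+^2)/s$ has derivative $1-(g^2-\nu_+^2)/s^2$, which is positive for $s>g$. By (7),

$$0<2\Gamma/\tau\le(1-g)^2-\nu_+^2 .$$

We bound the right-hand side by $1-1/t_1$.

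If $\nu\ge0$, the identity $2\nu=2m+(1-m)/t_1$ gives

$$(1-g)^2-\nu^2=(1+m)(1+m-2\nu)=(1-m^2)(1-1/t_1).$$

This is positive and $|m|\le1$. So $t_1>1$, and the bound follows.

If $\nu<0$, then $t_1>2$ and $1>g>1/(2t_1-1)$. Hence

$$(1-g)^2\le\Big(\frac{2t_1-2}{2t_1-1}\Big)^2\le1-\frac1{t_1}.$$

In both cases $D\ge2\tau/\Gamma\ge4t_1/(t_1-1)$, and therefore

$$t_2\ge t_1+\frac{4t_1}{t_1-1}=9+\frac{(t_1-3)^2}{t_1-1}\ge9 .\qquad∎$$

## C Analysis of the Constructed Priors

The tests in this appendix satisfy three conditions, for some constant $C$:

- the prior is supported within $C\delta$ of $\theta$;
- the supports of $\Pi^+$ and $\Pi^-$ are at least $\delta/C$ apart;
- $\log T\le CL$.

Since $\log(p/(1-p))$ has derivative at least $4$, the separation gives

$$\mathcal B(n,k+1)\ge e^{4\delta/C}\,\mathcal B(n,k). \tag{8}$$

In particular $\mathcal B$ increases with $k$. By the monotone coupling of Bernoulli sequences, $\Pr_p(\text{accept})$ is nondecreasing in $p$ and $\Pr_p(\text{reject})$ is nonincreasing. So errors need only be checked at $\theta\pm\delta$.

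**Lemma 5** *Under these conditions, suppose there are accepting counts with positions tending to $(s_1,\nu_1s_1)$ and rejecting counts with positions tending to $(s_2,\nu_2s_2)$. If $s_1,s_2>0$ and $\nu_1<\nu_2$, then*

$$\sup_p\mathbb E_pN\le(\max(s_1,s_2)+o(1))M .$$

**Proof.** Let $(n_1,k_1)$ be the accepting count. If $\mu\ge(\nu_1+\nu_2)/2$, Hoeffding's inequality shows that the first $n_1$ traces contain at least $k_1$ successes, except with probability $e^{-\Omega(L)}$. On that event (8) gives $N\le n_1$. For smaller $\mu$, use the rejecting count in the same way.

It now suffices to bound the expected remaining time from any undecided count by $O(L^2/\delta^2)=O(LM)$, uniformly in $p$.

First let $\theta/2\le p\le(1+\theta)/2$. By (8), there are $O(L/\delta)$ undecided counts for each $n$. The point probabilities of a Binomial$(j,p)$ variable are $O(j^{-1/2})$. So each block of a suitable $O(L^2/\delta^2)$ traces ends the test with conditional probability at least $1/2$.

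For the other $p$, let $p^\pm$ be the current posterior means under $\Pi^\pm$. One trace changes $\log\mathcal B$ by $\log(p^+/p^-)$ or by $\log((1-p^+)/(1-p^-))$. These increments are bounded, and their conditional mean is

$$\int_{p^-}^{p^+}\frac{p-u}{u(1-u)}\,du .$$

The mean has constant sign and magnitude $\Omega(\delta)$. Optional stopping bounds the expected remaining time by $O(L/\delta)$. ∎

### C.1 Three Points: Proof of Theorem 1(b)

Both halves of $\Pi^*$ have mass $1/2$ and lie in $[\theta-\delta,\theta+\delta]$. Use monotonicity, and then sum the inequality $W^-<\alpha W^+$ over accepting runs, weighted by $\Pr_\theta$:

$$\Pr\nolimits_{\theta-\delta}(\text{accept})\le2\int\Pr\nolimits_p(\text{accept})\,d\Pi^-\le2\alpha\int\Pr\nolimits_p(\text{accept})\,d\Pi^+\le\alpha .$$

The other error is bounded in the same way, so the test is correct.

By (1), $L^{-1}\log\mathcal B\to\max\{2x,\ x+t/2-2\}$ uniformly on bounded sets. Fix a small $\varepsilon>0$.

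- On the ray of slope $-1/6-\varepsilon$, the limit at $t=3$ is $-1-3\varepsilon$. Nearby counts are rejecting.
- On the ray of slope $-1/6-2\varepsilon$, the limit exceeds $1$ at any fixed $t>9/(1-6\varepsilon)$. Nearby counts are accepting.

Apply Lemma 5 and let $\varepsilon\to0$. The worst-case cost is at most $(9+o(1))M$, and part (a) gives the matching lower bound.

To obtain a density, spread the three masses uniformly over $[\theta-\delta,\theta-\delta+\delta^2]$, $[\theta,\theta+\delta^2]$ and $[\theta+\delta-\delta^2,\theta+\delta]$. The proof is unchanged. ∎

### C.2 Five Points: Proof of the Upper Bound in Theorem 2

For $\tau>4$, define

$$\nu=\frac1{2(\tau-3)},\quad t_1=\frac2{1+2\nu},\quad t_2=\frac2{1-2\nu},\quad x_j=\nu t_j,\quad r=\frac\tau2-1 .$$

Then $x_1=1-t_1/2$ and $x_2=t_2/2-1$. Also

$$(t_2-t_1)(r-\nu)>8\nu\cdot\frac{\tau-3}2=2. \tag{9}$$

Give the point $\theta+\delta\mu$ mass $e^{-LI_\mu}$ for $\mu\in\{-\tau,-1,1,\tau-1,\tau\}$, where

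$$I_{\pm\tau}=0,\quad I_{\tau-1}=\tau-1,\quad I_{-1}=\tau t_2(r-\nu)-1,\quad I_1=I_{-1}+\tau+2x_2 .$$

All $I_\mu$ are nonnegative. Normalizing each half to mass $1/2$ changes $\mathcal B$ by a bounded factor, which affects nothing below.

With $f_\mu=\lambda_\mu-I_\mu$, the limit of $L^{-1}\log\mathcal B$ is $\max_{\mu>0}f_\mu-\max_{\mu<0}f_\mu$. Direct calculation gives

$$\begin{aligned}
f_\tau-f_{-\tau}&=2\tau x,\\
f_{\tau-1}-f_{-\tau}&=\tau+(2\tau-1)(x+t/2-1),\\
f_{\tau-1}-f_{-1}&=-\tau+\tau\big(x-x_2-r(t-t_2)\big),\\
f_1-f_{-1}&=-\tau+2(x-x_2).
\end{aligned} \tag{10}$$

*Cost.* By (9), the second and third expressions exceed $\tau$ at $(t_1+\varepsilon,x_1)$ for small $\varepsilon>0$. Counts near this point are accepting, and its slope is less than $\nu$.

At $(t_2,x_2)$ the third and fourth expressions equal $-\tau$, while $f_\tau-f_{\tau-1}=(\tau-1)(1-t_2)-1<0$. So counts near $(t_2,x_2-\varepsilon')$ are rejecting for small $\varepsilon'>0$. Taking $\varepsilon'$ much smaller than $\varepsilon$, Lemma 5 bounds the cost by

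$$(t_2+o(1))M=\Big(1+\frac1{\tau-4}+o(1)\Big)n^* .$$

*Errors.* At an accepting count, some term of $W^+$ exceeds $T/3$ times every term of $W^-$. By (1) and (10), the position satisfies one of

$$x\ge\tfrac12,\qquad x\ge1-t/2,\qquad x\ge x_2+\tau, \tag{11}$$

up to $o(1)$ changes in the coefficients.

Consider such a line $x=c+st$, with $c>0$ and $s>-1$, and fix $s'\in(-1,s)$. Under $\theta-\delta$, the likelihood ratio of $\mu=1+2s'$ to $\mu=-1$ is a nonnegative martingale of mean one. By (1), its logarithm is

$$L\,\big(2(1+s')+o(1)\big)\big(x-(s'+o(1))t\big).$$

Apply Ville's maximal inequality and let $s'\uparrow s$. The probability of ever reaching the perturbed line is at most $\exp(-L[2c(1+s)-o(1)])$. Every line in (11) has $2c(1+s)\ge1$. Hence $\Pr_{\theta-\delta}(\text{accept})\le\alpha^{1-o(1)}$.

At a rejecting count, the same reasoning gives either $x\le-1/2$, or both $x\le x_2+r(t-t_2)$ and $x\le x_2$. Since $r>1/2$, a convex combination of the last two inequalities gives $x\le t/2-1$. These are reflections of lines in (11), so $\Pr_{\theta+\delta}(\text{reject})\le\alpha^{1-o(1)}$.

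To obtain errors at most $\alpha$, run the construction with $\alpha^{1+\xi}$ and $\tau/(1+\xi)>4$ in place of $\alpha$ and $\tau$. The threshold $T$ is unchanged, and the test is eventually $(\alpha,\delta)$-correct. Letting $\xi\downarrow0$ in the resulting cost bound completes the proof. ∎

## D Symmetric Priors

**Proof of Theorem 3.** Let $S_n$ be the number of successes minus the number of failures in $n$ traces.

*Step 1: the boundary is nondecreasing.* This is a special case of the spreading property in [4], and we include the short argument. If $\Pi^+$ is concentrated at $1$, then $N=1$ and we put $b_n=1$.

Otherwise, for integers $0\le s\le n$, let $\mathcal B_n(s)$ be the Bayes factor evaluated at $k=(n+s)/2$, which need not be an integer. It is nondecreasing in $s$. By symmetry, $1/\mathcal B_n(s)$ is the mean of $((1-p)/p)^s$ under the probability measure proportional to

$$p^{(n+s)/2}(1-p)^{(n-s)/2}\,d\Pi^+(p).$$

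Increasing $n$ by one reweights this measure by $\sqrt{p(1-p)}$. Both this weight and $((1-p)/p)^s$ are nonincreasing on $[1/2,1]$. Chebyshev's association inequality gives $\mathcal B_{n+1}(s)\le\mathcal B_n(s)$.

Let $b_n$ be the least $s\in\{1,\dots,n\}$ with $\mathcal B_n(s)>T$, or $n+1$ if there is none. Then $b_n$ is nondecreasing, and the test stops when $|S_n|\ge b_n$. Since $S_n$ moves by unit steps, $|S_N|=b_N$.

*Step 2: coupling.* Write $p=e^\eta/(2\cosh\eta)$, and let $\eta_1$ correspond to $p=1/2+\delta$. We now index expectations by $\eta$. By symmetry assume $0\le\eta\le\eta_1$. We may also assume $\mathbb E_\eta N<\infty$.

Given $|S_1|,\dots,|S_n|$, the conditional mean of the sign of $S_n$ is $\tanh(\eta|S_n|)$. It follows, as is well known [15], that $|S_n|$ is a Markov chain. From $s\ge1$ it moves up with probability $\frac12(1+\tanh\eta\tanh\eta s)$, which increases with $\eta$.

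The chains for $\eta$ and $\eta_1$ always have the same parity. They can therefore be coupled so that the second is never below the first. The second then stops no later, and hence at a value of $b_N$ that is no larger.

The error probability at $\eta_1$ is $\frac12(1-\mathbb E_{\eta_1}\tanh(\eta_1b_N))$. Wald's test is the case $b_n\equiv d$. The coupling and the assumption on errors give

$$\mathbb E_\eta\tanh(\eta_1b_N)\ge\mathbb E_{\eta_1}\tanh(\eta_1b_N)\ge\tanh(\eta_1d). \tag{12}$$

*Step 3: convexity.* By Wald's identities, $\mathbb E_\eta N=\mathbb E_\eta\psi(b_N)$, where

$$\psi(b)=\frac{b\tanh(\eta b)}{\tanh\eta}\quad(\eta>0),\qquad\psi(b)=b^2\quad(\eta=0).$$

Regard $b\ge0$ as a function of $y=\tanh(\eta_1b)$. It is nonnegative, increasing and convex. For $\eta>0$ the same holds for $\tanh(\eta b)$, because its derivative in $y$ is

$$\frac{\eta\cosh^2(\eta_1b)}{\eta_1\cosh^2(\eta b)},$$

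which is nondecreasing. A product of nonnegative increasing convex functions is increasing and convex, so $\psi$ is increasing and convex in $y$. Jensen's inequality and (12) give $\mathbb E_\eta N\ge\psi(d)$, which is the expected number of traces of Wald's test. ∎
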